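# The Price of Learning the Latent Space in Individual Treatment Effect Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-based estimators of the Conditional Average Treatment Effect (CATE) assume that the outcomes depend on the $d$ covariates through a latent space of dimension $k$, to be learned from the data. In regression, choosing among a fixed number of latent spaces does not affect the rate. We show that for treatment effects it can cost a power of the sample size, already with two candidates, and we determine that power.

For Lipschitz outcomes, a constant effect and an arbitrary propensity score, a learned latent space of dimension $k\ge3$ has the minimax exponent of a known one of dimension $\min\{d,\,2k-2,\,3k/2\}$. If the propensity score is also Lipschitz in the latent space, with $k>4$ and $d\ge 2k$, the minimax squared error is of order $n^{-(17k+12)/((k+1)(3k+4))}$, whereas $n^{-8/(k+4)}$ is attainable in a known space. Both results extend to Hölder functions, and the first to heterogeneous effects. The new rates are attained by chains of neighbors that use two latent spaces in asymmetrical roles.

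## 1 Introduction

Estimating a treatment effect from observational data amounts to comparing individuals who received different treatments and are otherwise alike. With many covariates, no two individuals are alike. Representation learning offers a way out: if the outcomes depend on the covariates only through a low-dimensional embedding, individuals need only be close in latent space.

Lacombe and Sebag [1] build their ALRITE method on this idea. They pair each sample with its *mirror twin*, the nearest sample in latent space with the opposite treatment, and bound the error by twin distances and factual errors. Their bounds assume that the outcomes are Lipschitz functions of the embedding actually used. They point out that the sufficiency of an embedding cannot be established from observational data, and they choose among trained embeddings with proxy metrics. This leaves open the question on which the approach rests: *if a good latent space exists but has to be found, how well can the effect be estimated?*

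Experience with regression suggests that one does as well as if the space were known. This paper shows otherwise and finds the optimal rates. The lower bounds hold in the simplest case, where the latent space is one of two given subsets of the covariates.

Section 2 discusses related work. Section 3 presents the estimators and the results, and Section 4 concludes. All proofs are in the Appendix.

**Notations.** We observe $n$ independent copies $O_i=(X_i,T_i,Y_i)$ of $(X,T,Y)\in[0,1]^d\times\{0,1\}\times[-1,1]$. We write $X_A$ for the coordinates in $A\subset\{1,\dots,d\}$, $|\cdot|$ for the maximum norm, and $\|\cdot\|$ for the norm of $L^2(P_X)$.

Fix $s\in(0,1]$ and $L>0$. The class $\mathcal H$ consists of the functions $\nu$ on a unit cube with $|\nu|\le2$ and $|\nu(z)-\nu(z')|\le L|z-z'|^s$. The Lipschitz case of [1] is $s=1$. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

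**Assumptions.** We assume throughout:

- *Conditional exchangeability and SUTVA*, so that $\mathbb E[Y\mid X,T]=\mu^0(X)+T\tau(X)$, where $\tau$ is the CATE.
- *Positivity*: the propensity score $\eta(x)=\mathbb P(T=1\mid X=x)$ lies in $[\kappa,1-\kappa]$, for a fixed $\kappa\in(0,1/3]$.
- *Regularity*: every $X_A$ is regular. A random vector $Z\in[0,1]^j$ is called regular if $\Lambda^{-1}r^j\le\mathbb P(|Z-z|\le r)\le\Lambda r^j$ for all $z$ in its support and all $0<r\le1$.

The covariate distribution is otherwise unknown. For $1\le k<d$ and $0\le q\le k$, we consider two models.

- **Model I.** There are $B\subset A$, of sizes $q$ and $k$, such that $\mu^0$ is an $\mathcal H$-function of $X_A$ and $\tau$ is an $\mathcal H$-function of $X_B$. As in [1], the propensity score is arbitrary. The case $q=0$ is a constant effect.
- **Model II.** The effect is constant, and both $\mu^0$ and $\eta$ are $\mathcal H$-functions of $X_A$, for some $A$ of size $k$.

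**Quantity of interest and performance metrics.** The error is $\mathrm{PEHE}(\hat\tau)=\|\hat\tau-\tau\|^2$. We denote by $R_n$ the minimax expected PEHE over a model, and by $R_n^{\rm or}$ the same quantity when $A$ and $B$ are given to the learner.

## 2 State of the art

### 2.1 Representation learners

Shalit, Johansson and Sontag [2] bound the PEHE by factual errors and a distance between the latent distributions of the two groups, for invertible embeddings. ALRITE [1] replaces invertibility by sufficiency for the outcome means, and the distance by twin distances. Neither work gives the optimal rate when the embedding must be learned.

### 2.2 Rates in a given space

Gao and Han [3] obtain minimax CATE rates under an arbitrary propensity score by keeping only exceptionally close pairs. Robins et al. [4, 5] and Kennedy et al. [6] treat smooth propensity scores, and close-pair estimators already appear in [4]. Hou and Li [7] study pointwise CATE estimation under rough covariate densities. Aronow and Lopatto [8] do so for variance estimation, with lower bounds based on moment matching.

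In all these works the relevant covariates are known. Our statements on $R_n^{\rm or}$ are variants of such results and are included for comparison.

### 2.3 Other approaches

In regression, an unknown index can be handled by aggregation without loss in the rate [9]. For functionals, a union of convex classes can be harder than each of its members [10], and an unknown support matters when the number of regressors grows [11]. Matching has been used to select and test CATE models [12, 13]. Weights that balance a whole function class are studied in [14, 15].

### 2.4 Discussion

To our knowledge, neither the polynomial cost of two candidate latent spaces nor its exponents were known. We borrow four ideas:

- minimax balancing weights [14, 15];
- min–max selection from medians of antisymmetric contrasts [16];
- products of two differences between neighbors [17];
- linear independence of graph homomorphism counts [18].

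## 3 Chains of twins across two latent spaces

### 3.1 Intuition

The typical distance to a nearest neighbor in latent space is $n^{-1/k}$. Yet about $n^2h^k$ pairs lie within a much smaller distance $h$. In a known latent space these pairs estimate a constant effect with error $h^s$, where $n^2h^{k+2s}\asymp1$.

With two candidate spaces, one obtains two estimates and must choose between them. A natural criterion is the mean squared difference between the residuals of close pairs. However, it contains the noise variance, averaged with weights that depend on the latent space. When this variance is not constant, the two values cannot be compared.

To remove the noise, each of the two outcomes needs an independent replicate, and the *rival* latent space can supply it. This gives a chain of four samples with three links. There are about $n^4h^{3k}$ such chains, and they must detect a signal of size $h^{2s}$. The balance is $n^4h^{3k+4s}\asymp1$, which is the balance of a known space of dimension $3k/2$.

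### 3.2 Overview

A *pipeline* $a$ consists of an embedding $\phi_a:[0,1]^d\to[0,1]^k$, with $\phi_a(X)$ regular, and an effect model $\tau_a$ bounded by 2. Samples $i$ and $j$ are *twins at scale $h$*, written $i\sim_a j$, if $|\phi_a(X_i)-\phi_a(X_j)|\le h$, whatever their treatments. We write $\mathbb U[K]$ for the average of a kernel $K$ over all ordered tuples of distinct samples.

**Twin energy.** For a function $r$ of $(X,T)$, with $r_i=r(X_i,T_i)$, let
$$\mathcal E_a^h(r)=h^{-k}\,\mathbb E\big[\mathbf 1\{1\sim_a2\}(r_1-r_2)^2\big].\tag{1}$$
The square of a vector means its squared Euclidean norm. The residual of pipeline $a$ is $R^a=Y-T\tau_a(X)$, and we put $r^a=\mathbb E[R^a\mid X,T]$.

**Chain contrast.** Define
$$Q_{a|b}=h^{-3k}\,\mathbb U\Big[\mathbf 1\{3\sim_b1\sim_a2\sim_b4\}\,(R^a_1-R^a_2)\,(\tilde R_1-\tilde R_2)\Big],\qquad \Gamma_{ab}=Q_{b|a}-Q_{a|b},\tag{2}$$
where
$$\tilde R_1=R^b_3+T_1(\tau_b-\tau_a)(X_1),\qquad \tilde R_2=R^b_4+T_2(\tau_b-\tau_a)(X_2).$$
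Thus $\tilde R_1$ and $\tilde R_2$ are pipeline $b$'s predictions of $R_1^a$ and $R_2^a$, made without using $Y_1$ or $Y_2$.

For Model II, let $Z=(T,Y)$ and $z=\mathbb E[Z\mid X]$. The contrast $\Gamma^Z_{ab}$ is defined as in (2), with the product of the two differences replaced by $(Z_1-Z_2)\cdot(Z_3-Z_4)$.

**Asymmetrical estimate.** For Model II we also difference the treatment in one latent space and the outcome in the other:
$$\hat\tau_{ab}=\frac{h^{-2k}\,\mathbb U[\mathbf 1\{2\sim_a1\sim_b3\}(T_1-T_2)(Y_1-Y_3)]}{h^{-2k}\,\mathbb U[\mathbf 1\{2\sim_a1\sim_b3\}(T_1-T_2)(T_1-T_3)]}.\tag{3}$$
Its bias is small if either space is correct. We compute (3) once for each unordered pair, including $a=b$, so that $\hat\tau_{ab}=\hat\tau_{ba}$. All ratios are clipped to $[-2,2]$, and set to 0 if the denominator vanishes.

### 3.3 Algorithm

**Model I.** On half of the data, fit a close-pair estimator for every $(A,B)$. This gives $M$ pipelines. Split the other half into $N=2\lceil\log_2M\rceil+5$ blocks of equal size, and let $\bar\Gamma_{ab}$ be the median of the contrasts over the blocks. Return the pipeline that maximizes $\min_b\bar\Gamma_{ab}$. When $k$ or $d$ is small, (2) is replaced by one of two other contrasts, given in Appendix A.2.

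**Model II.** Let $a,b$ range over the $k$-subsets of covariates. Compute $\Gamma^Z_{ab}$ at a scale $H$, and $\hat\tau_{ab}$ at a scale $h\le H/2$. For a sufficiently large constant $K_0$, let $\hat a$ minimize
$$t_a=\max_b\big\{(\hat\tau_{ab}-\hat\tau_{aa})^2-K_0h^{2s}\,\Gamma^Z_{ab}\big\}.\tag{4}$$
Return $\hat\tau_{\hat a\hat a}$. The scales are specified in Appendix A.3.

### 3.4 Formal guarantees

In both theorems, $\Lambda$ is fixed and at least a constant $\Lambda_0(d,k,s)$. Put
$$\rho_n(D)=n^{-4s/(2s+D)},\qquad D_0=\max\{k+q,\ 2s+2q\},\qquad D_1=\min\{d,\ 2k-2s,\ 3k/2\}.$$

**Theorem 1.** *In Model I,*
$$R_n^{\rm or}\asymp\rho_n(D_0),\qquad R_n=\rho_n(\max\{D_0,D_1\})\;n^{o(1)}.$$
*Unless $D_1=2k-2s\ge D_0$, the second relation holds up to constant factors. In particular, it does so whenever $k>4s$.*

The next result shows that a smooth propensity score does not remove the cost.

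**Theorem 2.** *In Model II with $d\ge2k$, we have $R_n\asymp n^{-1}$ if $k\le4s$. If $k>4s$, then*
$$R_n\asymp n^{-\frac{s(17k+12s)}{(k+s)(3k+4s)}},\qquad\text{whereas}\qquad R_n^{\rm or}\le Cn^{-\frac{8s}{k+4s}}.$$

The gap is polynomial for every $k>4s$, because
$$8(k+s)(3k+4s)-(17k+12s)(k+4s)=(7k+4s)(k-4s).$$

In both theorems, the lower bounds hold for binary outcomes. They also hold if the learner is told that $A$ is either the first $k$ or the last $k$ coordinates.

The upper bound of Theorem 1 comes from an inequality that applies to general embeddings, none of which has to be exactly sufficient. Define the *defect* of a pipeline by
$$\Delta_a^2=\|\tau_a-\tau\|^2+\min_{\nu\in\mathcal H}\|\mu^0-\nu\circ\phi_a\|^2 .$$
Let $\bar\rho_m=\rho_m(\max\{D_1,2s\})$, multiplied by $\log^2(e+m)$ if $k=2s$.

**Proposition 3.** *Consider $M\ge2$ fixed pipelines with $\Lambda$-Lipschitz embeddings. The median rule of Section 3.3, applied to $n$ samples, satisfies*
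$$\mathbb E\,\mathrm{PEHE}(\tau_{\hat a})\le C\min_a\Delta_a^2+C\,\bar\rho_{n/\log M},$$
*where $C$ does not depend on $M$ or on the pipelines.*

### 3.5 Discussion

The table gives the exponent $\alpha$ of the rate $n^{-\alpha}$, for $s=1$, a constant effect and $d\ge2k$.

| $k$ | I, known | I, learned | II, known (attained) | II, learned |
|---|---|---|---|---|
| 2 | 1 | 1 | 1 | 1 |
| 3 | 4/5 | 2/3 | 1 | 1 |
| 4 | 2/3 | 1/2 | 1 | 1 |
| 6 | 1/2 | 4/11 | 4/5 | 57/77 |
| 10 | 1/3 | 4/17 | 4/7 | 91/187 |

For Lipschitz outcomes, a constant effect and $k\ge3$, the three terms of $D_1$ identify three optimal strategies.

- **$D_1=d$: match on the raw covariates.** For $k\ge4$, learning a representation improves the exponent only if it discards more than a third of the dimensions.
- **$D_1=2k-2$: balance.** The rate is then $n^{-2/k}$, the order of the mean squared twin distance penalized in [1].
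- **$D_1=3k/2$: use chains of twins.** For $k\ge5$, the rate is polynomially faster than $n^{-2/k}$.

The results have limitations. They are worst cases over covariate distributions that have no smoothness, and the estimators use the parameters of the model. The lower bounds do not cover submodels with a constant noise variance. In the balancing regime we determine the exponent, but a factor $n^{o(1)}$ remains.

## 4 Conclusion

Treatment effects can be estimated more accurately than the outcomes themselves, and at that accuracy the choice of latent space is no longer free. We have determined its cost under arbitrary and under smooth propensity scores. The optimal procedures support the idea of [1] that two latent spaces should play different roles, although the roles differ from those in ALRITE.

Open questions include smoothness $s>1$, the range $k<d<2k$ in Model II, and the sharp dependence on the number of candidates.

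## A Appendix: Proofs

### A.1 Preliminary estimates

For a kernel $K$ of $j$ samples, averaged over $m\ge j$ samples, Hoeffding's variance formula [19] and Jensen's inequality give
$$\operatorname{Var}\mathbb U[K]\le C_j\sum_{\emptyset\ne S\subset\{1,\dots,j\}}m^{-|S|}\,\mathbb E\big(\mathbb E[K\mid O_S]\big)^2.\tag{5}$$

Let $I$ indicate that the $j$ samples form a given path of twins at scale $h$. Integrating out one sample at a time gives $\mathbb EI\le(\Lambda h^k)^{j-1}$ and $\mathbb E[I\mid O_S]\le(\Lambda h^k)^{j-|S|}$. Hence $|K|\le Ch^{-k(j-1)}I$ implies
$$\operatorname{Var}\mathbb U[K]\le C\sum_{i=1}^jm^{-i}h^{-k(i-1)}\le C\big(m^{-1}+m^{-j}h^{-k(j-1)}\big).\tag{6}$$

Let $\hat\tau$ be a clipped ratio $\hat N/\hat D$ with $\mathbb E\hat D\ge c$, and let $|t|\le2$. Separating the cases $\hat D\ge c/2$ and $\hat D<c/2$ gives
$$(\hat\tau-t)^2\le C(\hat N-t\hat D)^2+C(\hat D-\mathbb E\hat D)^2.\tag{7}$$

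**Lemma 4.** *Let $0<h\le1$.*

1. *$c\|\tau_a-\tau\|^2\le\mathcal E^h_a(r^a)\le C(\Delta_a^2+h^{2s})$.*
2. *If $2h\le H\le1$, then $\mathcal E_a^h(r)\le C\,\mathcal E_a^H(r)$.*
3. *At scale $h$, $\mathbb E\Gamma_{ab}\ge c\,\mathcal E_b^h(r^b)-C\,\mathcal E_a^h(r^a)$ and $\mathbb E\Gamma^Z_{ab}\ge c\,\mathcal E_b^h(z)-C\,\mathcal E_a^h(z)$.*

*Proof.* (1) Given $X_1,X_2,T_2$, the variance of $r_1^a-r_2^a$ is at least $\kappa(1-\kappa)(\tau-\tau_a)^2(X_1)$. Regularity gives the lower bound. For the upper bound, write
$$r^a=\nu\circ\phi_a+\zeta,\qquad \nu\in\mathcal H,\quad \mathbb E\zeta^2\le2\Delta_a^2,\quad|\zeta|\le C,\tag{8}$$
and use regularity again.

(2) Let $I$ indicate that, in latent space, sample 2 is within $h$ of sample 1 and sample 3 is within $H/2$ of sample 1. Then
$$\mathbb E[I(r_1-r_2)^2]\ge c\,h^kH^k\mathcal E_a^h(r).$$
On this event, sample 3 is within $H$ of both other samples. So $\mathbb E[I(r_i-r_3)^2]\le Ch^kH^k\mathcal E_a^H(r)$ for $i=1,2$. The triangle inequality concludes.

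(3) Write $\mathcal E_a=\mathcal E^h_a(r^a)$ and $\mathcal E_b=\mathcal E_b^h(r^b)$. Given all covariates and treatments, the two differences in (2) are independent. Their means are
$$u=r^a_1-r^a_2\qquad\text{and}\qquad u+(r_3^b-r_1^b)-(r_4^b-r_2^b).$$
Let $I$ be the chain indicator. Then $h^{-3k}\mathbb E[Iu^2]$ lies between $\Lambda^{-2}\mathcal E_a$ and $\Lambda^2\mathcal E_a$. Also $h^{-3k}\mathbb E[I(r_3^b-r_1^b)^2]\le\Lambda^2\mathcal E_b$, and likewise for samples 4 and 2. By Cauchy–Schwarz,
$$\Lambda^{-2}\mathcal E_a-2\Lambda^2\sqrt{\mathcal E_a\mathcal E_b}\le\mathbb EQ_{a|b}\le\Lambda^2\mathcal E_a+2\Lambda^2\sqrt{\mathcal E_a\mathcal E_b}.$$
Exchange $a$ and $b$, subtract, and apply Young's inequality. For $\Gamma^Z$, condition on the covariates only and replace both $r^a$ and $r^b$ by $z$. ∎

### A.2 Proof of Proposition 3

Write $g=\tau_a-\tau_b$, so that $R^b=R^a+Tg(X)$. We construct, from $m\ge4$ samples, contrasts with $\Gamma_{ab}=-\Gamma_{ba}$ and
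$$\mathbb E\big(c\|g\|^2-\Gamma_{ab}\big)_+\le V_a:=C(\Delta_a^2+\bar\rho_m).\tag{9}$$
We use the elementary bound $(|\xi|-x)_+\le\xi^2/(4x)$ for $x>0$. The last two contrasts below vanish almost surely if $\|g\|=0$.

**Chains, when $D_1=3k/2$.** Here $k\ge4s$. Use (2) with $h=m^{-4/(3k+4s)}$. Lemma 4 gives
$$\mathbb E\Gamma_{ab}\ge c\|g\|^2-C(\Delta_a^2+h^{2s}).$$
By (6), the variance is at most $Ch^{4s}$. Since $h^{2s}=\bar\rho_m$, this proves (9).

**Raw pairs, when $D_1=d$.** Here $d>2s$. Take $h=m^{-2/(2s+d)}$ and
$$\Gamma_{ab}=h^{-d}\,\mathbb U\Big[\mathbf 1\{|X_1-X_2|\le h\}\big((R_1^b-R_2^b)^2-(R_1^a-R_2^a)^2\big)\Big].$$
With $y=T_1g(X_1)-T_2g(X_2)$, the difference of squares equals $y^2+2y(R_1^a-R_2^a)$. Its mean given covariates and treatments is at least $y^2/2-2(r_1^a-r_2^a)^2$. As $\phi_a$ is Lipschitz, the proof of Lemma 4(1) gives
$$\mathbb E\Gamma_{ab}\ge c\|g\|^2-C(\Delta_a^2+h^{2s}).$$
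The difference of squares is bounded in absolute value by $C(|g(X_1)|+|g(X_2)|)$. So (5) gives
$$\operatorname{Var}\Gamma_{ab}\le C\|g\|^2(m^{-1}+m^{-2}h^{-d})\le C\|g\|^2\bar\rho_m.$$
The elementary bound, with $x$ a small multiple of $\|g\|^2$, proves (9).

**Balancing, when $D_1=2k-2s$.** Let $\hat p$ be a measurable minimizer, over $p\in[\kappa,1-\kappa]^m$, of
$$J(p)=\sup_{\nu\in\mathcal H,\ \phi\in\{\phi_a,\phi_b\}}\Big|\frac1m\sum_ig(X_i)(T_i-p_i)\,\nu(\phi(X_i))\Big|.$$
Use the same $\hat p$ for $(a,b)$ and $(b,a)$. Put $w_i=g(X_i)(T_i-\hat p_i)$ and $\Gamma_{ab}=m^{-1}\sum_iw_i(R_i^a+R_i^b)$. Then
$$\Gamma_{ab}\ge\kappa Q-2|S|,\qquad Q=\frac1m\sum_iT_ig(X_i)^2,\qquad S=\frac1m\sum_iw_iR^a_i .$$
We have $\mathbb EQ\ge\kappa\|g\|^2$ and $\operatorname{Var}Q\le C\|g\|^2/m$.

To bound $J(\hat p)$, evaluate $J$ at $p_i=\eta(X_i)$, where the summands are centered given the covariates. Take $2^{l_*}\asymp m^{1/k}$. Each $\nu\in\mathcal H$ is a sum over $0\le l\le l_*$ of functions that are constant on dyadic cubes of side $2^{-l}$ and bounded by $C2^{-ls}$, plus a remainder bounded by $C2^{-l_*s}$. Cauchy–Schwarz over the $2^{lk}$ cubes gives
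$$\big(\mathbb EJ(\hat p)^2\big)^{1/2}\le C\|g\|\Big(2^{-l_*s}+m^{-1/2}\sum_{l\le l_*}2^{l(k/2-s)}\Big)\le C\|g\|\,\bar\rho_m^{1/2}.$$

Now decompose $R^a$ as in (8), plus centered noise.

- The term $\nu\circ\phi_a$ contributes at most $J(\hat p)$ to $|S|$.
- By Cauchy–Schwarz, the contribution of $\zeta$ has second moment at most $C\|g\|^2(\Delta_a^2+1/m)$.
- The contribution of the noise has second moment at most $C\|g\|^2/m$, because the weights do not use the outcomes.

Thus $\mathbb ES^2\le C\|g\|^2(\Delta_a^2+\bar\rho_m)$, and the elementary bound proves (9).

**Selection.** Let $m=\lfloor n/N\rfloor$. If $m<4$ the proposition is trivial. Otherwise fix $a$ and put
$$\Xi=\max_b\big(c\|\tau_a-\tau_b\|^2-\bar\Gamma_{ab}\big)_+.$$
By (9), Markov's inequality and the independence of the blocks,
$$\mathbb P(\Xi>xV_a)\le M(4/x)^{N/2}\le(4/x)^{5/2}\qquad(x\ge8).$$
Hence $\mathbb E\Xi\le CV_a$. The medians are antisymmetric, so
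$$-\bar\Gamma_{a\hat a}=\bar\Gamma_{\hat aa}\ge\min_b\bar\Gamma_{\hat ab}\ge\min_b\bar\Gamma_{ab}\ge-\Xi .$$
Therefore $c\|\tau_a-\tau_{\hat a}\|^2\le2\Xi$, and the triangle inequality concludes. ∎

### A.3 Upper bounds in Theorems 1 and 2

**Known latent space.** For $x$ in the support of $X$, let
$$I=\mathbf 1\{|X_{1,B}-x_B|\le h,\ |X_{1,A}-X_{2,A}|\le h\}.$$
Let $\hat\tau(x)$ be the clipped ratio of
$$\hat N=h^{-k-q}\,\mathbb U[I(T_1-T_2)(Y_1-Y_2)],\qquad\hat D=h^{-k-q}\,\mathbb U[I(T_1-T_2)^2].$$
Then $\mathbb E\hat D\ge c$ and $|\mathbb E[\hat N-\tau(x)\hat D]|\le Ch^s$. By (5) and (7),
$$\mathbb E(\hat\tau(x)-\tau(x))^2\le C\big(h^{2s}+n^{-1}h^{-q}+n^{-2}h^{-k-q}\big).$$
The choice $h=n^{-2/(2s+D_0)}$ gives $C\rho_n(D_0)$.

In Model II, the bias is an average of $(\eta_1-\eta_2)(\mu_1^0-\mu_2^0)=O(h^{2s})$. The choice $h=n^{-2/(k+4s)}$ then gives the stated bound.

**Model I, learned space.** Condition on the first half of the data and apply Proposition 3. The correct pipeline has $\mathbb E\Delta_a^2\le C\rho_n(D_0)$. Hence $R_n\le C\rho_n(D_0)+C\bar\rho_n$.

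**Model II, learned space.** Let $a$ be a correct subset. Then $z=(\eta,\mu^0+\tau\eta)$ is Hölder in $X_a$, so $\mathcal E_a^h(z)\le Ch^{2s}$ at every scale.

The denominator of (3) has mean at least $c$, since $(T_1-T_2)(T_1-T_3)=\mathbf 1\{T_1\ne T_2=T_3\}$. Moreover,
$$\mathbb E\big[(T_1-T_2)\big(Y_1-Y_3-\tau(T_1-T_3)\big)\,\big|\,X_1,X_2,X_3\big]=(\eta_1-\eta_2)(\mu_1^0-\mu_3^0).$$
For either order of $a$ and $b$, Cauchy–Schwarz therefore bounds the squared mean of $\hat N-\tau\hat D$ by $C\mathcal E_a^h(z)\mathcal E_b^h(z)$. By (6), (7) and Lemma 4(2),
$$(\hat\tau_{ab}-\tau)^2\le Ch^{2s}\mathcal E_b^H(z)+\xi_b,\qquad\xi_b\ge0,\quad\mathbb E\xi_b\le C(n^{-1}+n^{-3}h^{-2k}).$$

By Lemma 4(3), $\mathbb E\Gamma^Z_{ab}\ge c\,\mathcal E_b^H(z)-CH^{2s}$. For $K_0$ large, this absorbs the term $\mathcal E_b^H(z)$ in (4). The number of candidates is fixed, so (6) gives $\mathbb Et_a+\mathbb E(\hat\tau_{aa}-\tau)^2\le C\rho$, where
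$$\rho=h^{2s}\Big(H^{2s}+\sqrt{n^{-1}+n^{-4}H^{-3k}}\Big)+n^{-1}+n^{-3}h^{-2k}.$$
Since $\Gamma^Z$ is antisymmetric and $\hat\tau_{ab}$ is symmetric,
$$\tfrac12(\hat\tau_{\hat a\hat a}-\hat\tau_{aa})^2\le(\hat\tau_{\hat aa}-\hat\tau_{\hat a\hat a})^2+(\hat\tau_{a\hat a}-\hat\tau_{aa})^2\le t_{\hat a}+t_a\le2t_a .$$
The risk is therefore at most $C\rho$.

If $k\le4s$, take $H=2h=n^{-1/k}$, which gives $\rho\asymp1/n$. If $k>4s$, take
$$n^4H^{3k+4s}\asymp1,\qquad n^3h^{2k+2s}H^{2s}\asymp1.\tag{10}$$
Then $h/H\to0$ and $\rho\asymp(hH)^{2s}$, which is the rate of Theorem 2. ∎

### A.4 Matching moments on trees

In the lower bounds, each sample is an edge joining its cell in one latent space to its cell in the other. We first construct hidden variables whose moments agree on small trees.

A *pattern* $G$ is a tree with $|G|\ge1$ edges and the following structure:

- each edge joins a *left* vertex to a *right* vertex;
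- each edge $e$ has a label $t_e\in\{0,1\}$;
- the edges at each vertex are partitioned into *groups*.

The pattern is *plain* if each vertex has a single group. Isomorphisms preserve sides, labels and groups.

A *system* consists of finite sets of types and subtypes, and nonnegative weights $W^t(\sigma,\sigma')$ on pairs of *states*. A state is a pair (type, subtype). An assignment gives a type to each vertex and a subtype to each group. Each group then has a state, formed from the type of its vertex and its own subtype.

Let $\sigma_e$ and $\sigma_e'$ be the states of the left and right groups of $e$. We write $\langle\cdot\rangle_G$ for the expectation under the law on assignments proportional to $\prod_eW^{t_e}(\sigma_e,\sigma'_e)$. In a product of systems, whose weights multiply, the factors are independent under this law.

Fix $\ell\ge3$.

**Lemma 5.** *There is a system $w$, with weights in $(1,2)$, with the following property. Let numbers $x_{G,v}$ be given for all patterns with $|G|\le\ell$ and all left groups $v$, invariant under isomorphisms. Then some function $x$ of the state satisfies $\langle x(\text{state of }v)\rangle_G=x_{G,v}$ for all $(G,v)$. The same holds on the right.*

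*Proof.* We must make the laws of the root state linearly independent over the $N_0$ isomorphism classes of patterns rooted at a left group.

Take $2\ell$ types and $2\ell$ subtypes. Let $Z_G(w)$ be the total weight of the assignments that give the root the state $(1,1)$. This is a polynomial in $w$. An assignment that is injective on vertices and on groups gives a monomial of $Z_G$.

Suppose this monomial occurs in $Z_{G'}$. Then $G'$ has as many edges as $G$, hence as many vertices. The corresponding assignment induces an isomorphism of labelled trees. It maps each group of $G'$ into a group of $G$, and the root into the root. So either $G'\cong G$, or $G'$ has more groups. In a nontrivial linear combination, consider a pattern with the most groups among those present. Its monomial cannot cancel, so the $Z_G$ are linearly independent.

Choose $w_1,\dots,w_{N_0}$ such that the matrix $(Z_G(w_r))$ is invertible. Now use types $(r,i)$, with $r\le N_0$ and $i\le2\ell$. Form the matrix of total weights of the assignments with root state $((r,1),1)$. Its determinant is a polynomial in the weights. Because patterns are connected, it is nonzero at the block-diagonal weights $w_1\oplus\dots\oplus w_{N_0}$.

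The same argument gives a nonzero polynomial on the right. The product of the two is nonzero at some point with all weights in $(1,2)$. Normalizing the laws preserves independence. ∎

Let $\bar w$ be the system whose types are the states of $w$, with a single subtype. It ignores groups and agrees with $w$ on plain patterns. For functions $f,f'$ of the state, write $f_e=f(\sigma_e)$ and $f'_e=f'(\sigma_e')$. For sets $S$ of edges, we seek the identities
$$\Big\langle\prod_{e\in S}f_e\Big\rangle_G=\Big\langle\prod_{e\in S}(f'_e+\theta t_e)\Big\rangle_G.\tag{11}$$

**Lemma 6.**

1. *In the system $\bar w$, with $\theta=1$, there are $f,f'$ satisfying (11) whenever $|S|=1$ and $|G|\le\ell$.*
2. *Add to each type of $\bar w$ a color $\gamma\in\{-1,0,\dots,5\}$ and an offset $\xi\in\{\pm1,\pm2\}$. Multiply the weight by $1$ for equal colors $\le1$, by $\varsigma$ for equal colors $\ge2$, and by $\delta$ for different colors. There are $f,f'$, depending continuously on $(\theta,\varsigma,\delta)$ near $0$ and equal to $\gamma+\xi$ when $\gamma\ge2$, that satisfy (11) in the cases of part 1 and also for all $S$ when $|G|\le3$.*

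*Proof.* We may assume that $G$ is plain. As $G$ is a tree, there is a unique function $u_G$ on its vertices that sums to zero and satisfies
$$u_G(\text{left end of }e)-u_G(\text{right end of }e)=t_e\quad\text{for all }e.$$
Uniqueness makes it invariant under isomorphisms. For part 1, apply Lemma 5 on each side with $x_{G,v}=u_G(v)$.

For part 2, let $\alpha_v$ be the number of edges of $S$ at a left vertex $v$, and write $f(v)$ for $f$ at the type of $v$. Let $\gamma$ be uniform on $\{-1,0,1\}$. It suffices to obtain
$$\Big\langle\prod_vf(v)^{\alpha_v}\Big\rangle_G=\mathbb E\prod_v\big(\gamma+\theta u_G(v)\big)^{\alpha_v}\tag{12}$$
for all the required $(G,S)$, together with the analogous equations on the right. Indeed, the required sets $S$ are closed under taking nonempty subsets, so expanding the right side of (11) then gives (11).

There is one equation (12) for each isomorphism class of $(G,\alpha)$. The unknowns are the values of $f$ on colors $\le1$. At $(\theta,\varsigma,\delta)=0$, all vertices share one color, uniform on $\{-1,0,1\}$ and independent of the rest. So $f=\gamma$ is a solution.

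At this point, the derivative of the left side of (12) in a direction $\dot f$ is
$$\sum_v\alpha_v\,y^{(r)}_{G,v},\qquad y_{G,v}^{(r)}=\langle\gamma^{r-1}\dot f(v)\rangle_G,\qquad r=|S|\le3 .$$
Apply Lemma 5 for each color, and note that $1,\gamma,\gamma^2$ are linearly independent. It follows that the $y^{(r)}_{G,v}$ can be any isomorphism-invariant numbers.

For fixed $G$ and $r$, the distinct vectors $\alpha$ are linearly independent:

- if $r=1$, they are the unit vectors $\mathbf 1_v$;
- if $r=|G|$, there is only the degree vector $\deg$;
- if $r=2$ and $|G|=3$, they are the vectors $\deg-\mathbf 1_v$. In a vanishing combination, summing the coordinates shows that the coefficients sum to zero, and then each coefficient is zero.

So each linearized system is solvable. Averaging a solution over the automorphisms of $G$ makes it invariant. The derivative is therefore onto.

The equations are smooth near this point, since the normalizing constants are positive there. The implicit function theorem gives $f$. The same argument gives $f'$. ∎

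For Model II, all labels are 0 and the functions $F,F'$ take values in $\mathbb R^2$. For sets of edges $S_1,S_2$, put
$$m_G(S_1,S_2)=\Big\langle\prod_{e\in S_1}F_{e,1}\prod_{e\in S_2}F_{e,2}\Big\rangle_G.$$
Define $m'_G$ in the same way from $F'$, except that for $e\in S_1\cap S_2$ the factor $F'_{e,1}F'_{e,2}$ is replaced by
$$F'_{e,1}F'_{e,2}+\theta-\theta'(F'_{e,1})^2.$$
Let $G_*$ be the plain path with three edges.

**Lemma 7.** *There are a system with positive weights and functions $F_0,F_0'$ of the type alone with the following property. For all small $0\le\theta'\le\theta$, there are functions $F=F_0+O(\theta)$ and $F'=F_0'+O(\theta)$ of the state such that:*

1. *$m_G=m_G'$ when $|S_1|+|S_2|=1$ and $|G|\le\ell$;*
2. *$m_G=m'_G$ for all $S_1,S_2$ when $|G|\le3$ and $G\ne G_*$;*
3. *$m_{G_*}-m'_{G_*}=O(\theta)$ for all $S_1,S_2$.*

*Proof.* Take the system of Lemma 6(2), with its parameter $\theta$ equal to $0$, a fixed small $\varsigma>0$, and $\delta\ge0$. Call the product of two copies of it the *base*. Our system is the product of the base and $w$.

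Let the two coordinates of $F_0$ be $f$ evaluated on the two copies, and define $F_0'$ from $f'$ likewise. Moments factor over the copies. Hence, at $\theta=\theta'=0$, the equations of parts 1 and 2 hold, and $m_{G_*}=m'_{G_*}$.

By the implicit function theorem, it now suffices to show that the derivative in $(F,F')$ of the equations of parts 1 and 2 is onto, with isomorphic equations identified. This is an open condition. We check it at $\delta=0$, and then fix a small $\delta>0$.

A linear functional on the equations is a family of automorphism-invariant polynomials $P_G$ in variables $z_e\in\mathbb R^2$. Each $P_G$ has no constant term and is affine in each scalar coordinate. It is linear unless $G$ falls under part 2. Suppose the functional annihilates the derivative. We show that every $P_G$ is zero.

*A gradient identity.* The factor $w$ is independent of the base. Apply Lemma 5 separately for each base type $b$. This shows that, for every left group $v$ of $G$,
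$$\Big\langle\mathbf 1\{v\text{ has base type }b\}\sum_{e\in v}\nabla_eP_G(F_0)\Big\rangle_G=0.\tag{13}$$
Indeed, choose the perturbation whose prescribed means are these brackets. The derivative is then the sum of their squares. The same identity holds on the right.

If $P_G=\sum_ey_e\cdot z_e$ is linear, (13) implies that the $y_e$ sum to zero at every vertex. Removing leaves one at a time gives $P_G=0$.

Now let $G$ fall under part 2, and write $P=P_G$. Let $v$ be a group such that all other vertices on its side are leaves. Take a base type with color $\gamma\in\{2,\dots,5\}^2$ and offset $\xi\in\{\pm1,\pm2\}^2$. As $\delta=0$, all vertices have this color. The offset coordinates at the other vertices are independent and centered, and $P$ is affine in each of them. So (13) gives
$$\sum_{e\in v}\nabla_eP=0\quad\text{when the edges at the vertex of }v\text{ equal }z=\gamma+\xi\text{ and all others equal }\gamma.\tag{14}$$
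This expression has degree at most 3 in each coordinate of $(\gamma,\xi)$, and it vanishes on a grid with four values per coordinate. Hence (14) holds for all $z,\gamma\in\mathbb R^2$.

*An algebraic fact.* Suppose $G$ has three edges, $P$ and $\nabla_1P$ vanish on $\{z_1=z_2\}$, and $P$ vanishes on $\{z_1=z_3\}$. Then $P=0$. Indeed, expanding in $z_1$ around $z_2$ gives
$$P=(z_{1,1}-z_{2,1})(z_{1,2}-z_{2,2})\,\tilde P(z_2,z_3),$$
and setting $z_1=z_3$ gives $\tilde P=0$.

*Stars.* Apply (14) at the leaves. With one or two edges, all gradients vanish identically, so $P=0$.

With three edges, $P(\gamma,\gamma,\gamma)$ has zero gradient and is therefore zero. Then (14) shows that $P$ vanishes whenever two arguments coincide. Some transposition of edges, say of 1 and 2, is an automorphism. On $\{z_1=z_2\}$, the gradients $\nabla_1P$ and $\nabla_2P$ are then equal and sum to zero. The algebraic fact gives $P=0$.

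*Paths with three edges.* Let edge 1 be the middle one. As $G\ne G_*$, we may assume that edges 1 and 2 lie in different groups at their common vertex. Applying (14) at the two inner vertices gives
$$\nabla_1P(z,z,\gamma)=\nabla_2P(z,z,\gamma)=0,\qquad(\nabla_1+\nabla_3)P(z,\gamma,z)=0.$$
Again $P(\gamma,\gamma,\gamma)=0$. Hence $P(z,z,\gamma)=P(z,\gamma,z)=0$, and the algebraic fact gives $P=0$. ∎

### A.5 Lower bounds in Theorems 1 and 2

**The designs.** Split $[0,1]$ into cells of length $H$ and keep the middle half of each. For Model II, split each kept interval into subcells of length $h$, and again keep the middle halves.

Let $\lambda$ be the $d$-fold product of the uniform law on the kept set. In one dimension, a ball of radius $r\le1$ around a kept point has mass between two absolute multiples of $r$. So all marginals of $\lambda$ are regular, with constants depending only on $d$.

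Let $A$ be the first $k$ coordinates and $A'$ the last $k$. Left vertices are the cells of $X_A$, and right vertices are the cells of $X_{A'}$. Given a system with positive weights, a configuration $\omega$ assigns a type to each vertex and, for Model II, a subtype to each subcell.

We divide each observation into a *design* and a *response*.

- In Model I, the design is $(X,T)$, the label is $T$, and the response is $Y\in\{\pm1\}$.
- In Model II, the design is $X$, the label is $0$, and the response is $(2T-1,Y)\in\{\pm1\}^2$.

Given $\omega$, the design has density $W^t(\sigma(x_A),\sigma'(x_{A'}))/Z(\omega)$ with respect to $\lambda$, times counting measure on $T$ in Model I. Here $Z(\omega)$ is the normalizing constant.

The density of $X$ and its inverse are bounded by $\max W/\min W$. So regularity holds for every $\omega$ once $\Lambda$ is large enough. In Model I, the systems of Lemma 6 give propensity scores in $(1/3,2/3)$.

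Both hypotheses use the prior proportional to $Z(\omega)^n$. The law of the $n$ designs is then the same under both. This prior also cancels the normalizing constants, so the posterior of $\omega$ given the designs is proportional to the product of the $n$ observed weights.

Regard the samples as the edges of a bipartite multigraph, grouped by subcells. The posterior factorizes over its connected components. On a tree component $G$, it is the law $\langle\cdot\rangle_G$.

**The divergence.** The Kullback–Leibler divergence between the two mixtures is the expected sum of the conditional divergences of the components. In our constructions, all response probabilities are within $O(\epsilon)$ of uniform, with $\epsilon$ small. We use two bounds.

- By convexity, a component with $j$ edges contributes at most $Cj\epsilon^2$.
- Suppose a component has at most $\ell$ edges, and all moments of its responses agree within $x$. Then it contributes at most $Cx^2$. Indeed, its probabilities are linear combinations of these moments and are bounded below.

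Assume $nH^k\le1$, and count components conditionally on $\omega$. The expected number of connected sets of $j$ samples is at most $C_jn(nH^k)^{j-1}$.

Put $d'=\min\{d,2k\}$ and $k_0=|A\cap A'|=2k-d'$. The probability that $2j$ given samples form a given cycle is at most
$$C_jH^{k_0(2j-1)+2j(k-k_0)}=C_jH^{d'+2(j-1)k}.$$
So the expected number of cycles of length at most $\ell$, double edges included, is at most $Cn^2H^{d'}$.

Every edge of a component with more than $\ell$ edges lies in a connected set of $\ell+1$ edges. Hence the components that are not trees with at most $\ell$ edges contribute in total at most
$$C\epsilon^2\big[n(nH^k)^\ell+n^2H^{d'}\big].\tag{15}$$

Finally, for a constant effect, $\mathrm{PEHE}(\hat\tau)\ge c\,(\int\hat\tau\,d\lambda-\tau)^2$. If the divergence is at most $1/2$, Le Cam's two-point method [20] gives a lower bound proportional to the squared difference of the two effects.

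**Model I, learned space.** If $k\le2s$, then $D_1\le D_0$, and the known-space bound below suffices. Let $k>2s$. Take $H\asymp n^{-\beta}$ with $\beta>1/k$, and take $\ell$ large enough that $n(nH^k)^\ell\le C$. With $\epsilon=c_0H^s$ and the functions of Lemma 6, the hypotheses are
$$\mathbb E[Y\mid X,T]=\epsilon f(\sigma(X_A))\qquad\text{and}\qquad\mathbb E[Y\mid X,T]=\epsilon\big(f'(\sigma'(X_{A'}))+\theta T\big).$$
The effects are $0$ and $\epsilon\theta$.

Kept parts of different cells are at least $H/2$ apart. For small $c_0$, the baselines are therefore Hölder on the support. They extend to elements of $\mathcal H$ by the formula $\inf_y\{\nu(y)+L|z-y|^s\}$, followed by truncation.

*Case $D_1<2k-2s$.* Use Lemma 6(2) with fixed small positive $\theta,\varsigma,\delta$, and take $\beta=2/(2s+D_1)$. Trees with at most three edges contribute nothing. On the other trees with at most $\ell$ edges, first moments agree, so all moments agree within $O(\epsilon^2)$. With (15), the divergence is at most
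$$Cc_0^2\big[n^4H^{3k+4s}+n^2H^{d'+2s}+1\big].$$
The bracket is bounded, because $D_1\le\min\{3k/2,d'\}$. For small $c_0$, we obtain $R_n\ge cH^{2s}\asymp\rho_n(D_1)$.

*Case $D_1=2k-2s$.* Here $k\le4s$ and $d'+2s\ge2k$. Use Lemma 6(1) with any $\beta>1/k$. Single edges contribute nothing, so the divergence is at most
$$Cc_0^2\big[n^2H^{k+4s}+n^2H^{d'+2s}+1\big]\le Cc_0^2 .$$
Thus $R_n\ge c_\beta\,n^{-2s\beta}$ for every $\beta>1/k$. The weights lie in $(1,2)$, so the required $\Lambda$ does not depend on $\beta$. Letting $\beta\downarrow1/k$ gives the exponent of $\rho_n(2k-2s)$.

**Model I, known space.** Take $X\sim\lambda$, $H\asymp n^{-2/(2s+D_0)}$ and $\epsilon=c_0H^s$. Give each cell of $X_B$ a bit $b$, and each cell of $X_A$ an independent uniform sign $\xi$. Let $Y\in\{\pm1\}$ and
$$\eta=\tfrac12+\tfrac\xi6,\qquad\tau=b\epsilon,\qquad\mu^0=-b\epsilon\,\tfrac{1+3\xi}2 .$$

For a sample that is alone in its $A$-cell, $\mathbb E[\xi\mid T]=(2T-1)/3$. Its outcome therefore has conditional mean zero, whatever $b$ is. Flipping one bit gives a divergence of at most
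$$C\epsilon^2\,nH^q\min\{1,nH^k\}\le Cc_0^2.$$
Assouad's lemma [20] gives $R_n\ge R_n^{\rm or}\ge c\rho_n(D_0)$. This completes the proof of Theorem 1. ∎

**Model II.** The bound $c/n$ follows by comparing $\tau=0$ with $\tau=c_0n^{-1/2}$, for uniform $X$, $\eta=1/2$ and $\mu^0=0$.

Let $k>4s$, and take $H$ and $h$ as in (10). Put
$$\epsilon=c_0H^s,\qquad\theta=(h/H)^s\to0,\qquad\theta'=\epsilon^2\theta,$$
and use Lemma 7. Write $\tilde T=2T-1$. The hypotheses are:

- $\mathbb E[\tilde T\mid X]=\epsilon F_1$ and $\mathbb E[Y\mid X,T]=\epsilon F_2$, evaluated at the state of $X_A$;
- $\mathbb E[\tilde T\mid X]=\epsilon F_1'$ and $\mathbb E[Y\mid X,T]=\epsilon F_2'+\epsilon^2\theta(\tilde T-\epsilon F_1')$, evaluated at the state of $X_{A'}$.

The effects are $0$ and $2\epsilon^2\theta\asymp(hH)^s$.

Between cells, $\eta$ and $\mu^0$ vary by $O(c_0H^s)$. Within a cell they vary by $O(\epsilon\theta)=O(c_0h^s)$, because $F_0$ and $F_0'$ depend only on the type. Kept parts of different subcells are at least $h/2$ apart. So, for small $c_0$ and after extension as above, both hypotheses lie in Model II.

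On a tree $G$, the mean of $\prod_{e\in S_1}\tilde T_e\prod_{e\in S_2}Y_e$ is $\epsilon^{|S_1|+|S_2|}$ times $m_G$ under the first hypothesis, and the same factor times $m_G'$ under the second. By Lemma 7, trees with at most $\ell$ edges contribute as follows.

- Those with at most three edges, other than $G_*$, contribute nothing.
- Each copy of $G_*$ contributes $O(\epsilon^4\theta^2)$. Both of its links are within subcells, so the expected number of copies is at most $Cn^3h^{2k}$.
- Each tree with at least four edges contributes $O(\epsilon^4)$.

Since $nH^k$ decays as a power of $n$ and $d'=2k$, the term (15) tends to zero for a large fixed $\ell$. By (10), the divergence is at most
$$Cc_0^4\big[n^3h^{2k+2s}H^{2s}+n^4H^{3k+4s}\big]+o(1)\le\tfrac12$$
for small $c_0$ and large $n$. Hence $R_n\ge c\,(hH)^{2s}$, which completes the proof of Theorem 2. ∎
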